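# Sharp limits on the exponential and robust stabilization of rank-deficient switched affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers continuous-time switched affine systems with $n$ states and $N$ subsystems in which every convex combination of the dynamic matrices is singular, the smallest nullity being $m\ge1$. Switching is by static state feedback, and all Filippov solutions are counted. We prove that some system of this kind is globally exponentially stabilizable exactly when $N\ge m+1$ and $n\ge m+2$, and that some system is input-to-state stabilizable under additive disturbances exactly when $N\ge m+2$ and $n\ge m+2$. The first threshold is attained by a gain that oscillates on many scales, and the second by a flying-capacitor converter. A Borsuk–Ulam theorem for spaces of singular matrices gives further restrictions that hold for every $N$. A strictly decreasing quadratic Lyapunov function requires the affine terms to surround the origin in an $m$-dimensional projection. Without affine terms, no centrally symmetric switching function is stabilizing, although an asymmetric one can be.

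## 1. Introduction

A switched affine system can be regulated to a point at which none of its subsystems is at rest, which is how power converters operate. The usual designs start from a Hurwitz convex combination of the dynamic matrices [2,3], and this hypothesis remains standard in recent work [4].

Egidio, Deaecto and Jungers [1] treated systems in which all convex combinations are singular. In their main theorem the matrices share a nullspace of dimension $m$, and an $m$-dimensional projection of the affine terms must have the origin in the interior of its convex hull. Together with linear matrix inequalities, this yields a quadratic Lyapunov function and global asymptotic stability, with as few as $m+1$ subsystems. They also show that global exponential stability is impossible for a subclass with a shared nullspace. The general case without a shared nullspace and the size of admissible disturbances are left open.

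The closest general limitation is Brockett's condition [5], which applies to Filippov solutions [6,7]. It shows that $m+1$ subsystems are necessary, but says nothing about rates or robustness. For two linear subsystems, quadratic stabilizability forces a Hurwitz convex combination [8], and this fails for three or more. It is also known that convex Lyapunov functions do not suffice for switched linear stabilization [9].

We determine how much can be gained over [1] when nothing but the rank deficiency is prescribed. The table gives the exact conditions under which some system of deficiency $m\ge1$ admits a state-dependent switching function with the stated property, in the sense of Filippov.

| Property | Subsystems | States |
|---|---|---|
| Global asymptotic stability | $N\ge m+1$ | $n\ge m$ |
| Global exponential stability | $N\ge m+1$ | $n\ge m+2$ |
| Input-to-state stability | $N\ge m+2$ | $n\ge m+2$ |
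| Global asymptotic stability without affine terms | $N\ge m+2$ | $n\ge m+2$ |

The first row follows from [1,6,7], and the others are proved here. Thus rank deficiency is compatible with global exponential convergence, while robustness to all bounded disturbances costs exactly one more subsystem. We also show that a polytope condition of the form used in [1] is necessary for every strictly decreasing quadratic Lyapunov function, even if the nullspace is not shared or the zero eigenvalue is defective.

**Notation.** A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and $\mathrm{He}(X)=X+X'$. We write $\mathbb K=\{1,\dots,N\}$ and let $\Lambda$ be the unit simplex of $\mathbb R^N$. For any $\mu\in\mathbb R^N$, $X_\mu=\sum_i\mu_iX_i$. The fractional part of a real number $t$ is $\{t\}$.

## 2. Problem formulation

Consider $\dot x=A_\sigma x+b_\sigma+w$, with disturbance $w$, and a target $x_e$ such that $A_\lambda x_e+b_\lambda=0$ for some $\lambda\in\Lambda$. With $\xi=x-x_e$ and $\ell_i=A_ix_e+b_i$,

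$$\dot\xi=A_\sigma\xi+\ell_\sigma+w,\qquad \ell_\lambda=0. \tag{1}$$

Put $\bar\ell=\max_i|\ell_i|$. The system is called linear if $\bar\ell=0$.

**Definition 1.** The *deficiency* of (1) is $m=\min_{\mu\in\Lambda}\dim\ker A_\mu$.

We assume $m\ge1$ throughout. In [1, Theorem 1], this is the dimension of the shared nullspace. The minors of $A_\mu$ are homogeneous polynomials in $\mu$, so $\operatorname{rank}A_\mu\le n-m$ for all $\mu\in\mathbb R^N$.

A *switching function* is a measurable map $u:\mathbb R^n\to\mathbb K$. It is *symmetric* if $u(-\xi)=u(\xi)$. Let $U(\xi)$ be the face of $\Lambda$ spanned by the indices $i$ for which $u^{-1}(i)$ has positive measure in every neighborhood of $\xi$. The Filippov solutions [11] under $\sigma=u(\xi)$ are the solutions of

$$\dot\xi\in\{A_\mu\xi+\ell_\mu+w:\ \mu\in U(\xi)\}. \tag{2}$$

The map $U$ has a closed graph and nonempty convex values. A $C^1$ function $v$ defines the switching function

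$$u(\xi)=\arg\min_{i\in\mathbb K}f_i(\xi),\qquad f_i(\xi)=\nabla v(\xi)'(A_i\xi+\ell_i), \tag{3}$$

with ties resolved by the least index. By continuity, $U(\xi)$ then involves only minimizing indices, so $\dot v=\min_if_i$ along every undisturbed solution. The design of [1] is (3) with $v$ quadratic.

**Definition 2.** The closed loop is *input-to-state stable* (ISS) [12] if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$ such that all solutions of (2) satisfy
$$|\xi(t)|\le\beta(|\xi(0)|,t)+\chi(\|w\|_\infty).$$
It is *globally asymptotically stable* (GAS) if this holds for $w=0$. When $\beta(r,t)=Cre^{-\alpha t}$ with $\alpha>0$, we say *exponentially ISS* and *globally exponentially stable* (GES), respectively.

The problem is to find the triples $(n,N,m)$ for which these properties can be achieved. Without a shared nullspace, $\ker A_\mu$ moves with $\mu$ and its dimension may jump, so a feedback could try to keep the state away from the kernel currently in use. The next two lemmas limit this possibility.

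**Lemma 1.** *If $N\le m+1$, then for every $\varepsilon>0$ there is a continuous map $s:\Lambda\to\mathbb S$ with $|A_\mu s(\mu)|\le\varepsilon$ for all $\mu\in\Lambda$.*

**Lemma 2.** *Let $N$ be arbitrary, let $\phi:\mathbb S\to\mathbb R^N$ be continuous and even, and let $\mathcal W\subset\mathbb R^n$ be a subspace of codimension at most $m-1$. Then $A_{\phi(x)}x=0$ for some $x\in\mathbb S\cap\mathcal W$.*

The proofs are in Appendices A and B. Lemma 2 contains the Borsuk–Ulam theorem. Indeed, let the $A_i$ be a basis of the matrices with zero last row, and for an odd map $g:\mathbb S\to\mathbb R^{n-1}\times\{0\}$ choose $A_{\phi(x)}=g(x)x'$.

## 3. Stability conditions

We begin with an obstruction that does not depend on any choice of Lyapunov function.

**Theorem 1.** *Let $u$ be a switching function for a system of deficiency $m\ge1$. Suppose that $N\le m+1$ or that $u$ is symmetric. Then for every $R>0$ there are $\xi$ and $\mu$ with*
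$$|\xi|=R,\qquad \mu\in U(\xi),\qquad A_\mu\xi=0. \tag{4}$$
*Consequently, every sphere about the target contains an equilibrium of (2) for some constant disturbance of norm at most $\bar\ell$. The closed loop is not ISS, and if the system is linear it is not GAS.*

**Proof.** Suppose $N\le m+1$ and take $s$ from Lemma 1. By Kakutani's theorem, the map $\mu\mapsto U(Rs(\mu))$ has a fixed point in $\Lambda$. Then $\xi=Rs(\mu)$ satisfies $\mu\in U(\xi)$ and $|A_\mu\xi|\le R\varepsilon$. Letting $\varepsilon\to0$ gives (4), by compactness and the closed graph of $U$.

Suppose instead that $u$ is symmetric. Let the $i$th entry of $\phi_\delta(x)$ be the fraction of the ball of radius $\delta$ about $Rx$ on which $u=i$. The map $\phi_\delta$ is continuous and even, so Lemma 2 gives $x_\delta\in\mathbb S$ with $A_{\phi_\delta(x_\delta)}x_\delta=0$. Along a sequence $\delta\to0$ we have $Rx_\delta\to\xi$ and $\phi_\delta(x_\delta)\to\mu$. Eventually $\phi_\delta(x_\delta)\in U(\xi)$ by the definition of $U$, and (4) follows.

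The point $\xi$ is an equilibrium for $w=-\ell_\mu$. Taking $R>\chi(\bar\ell)$ contradicts ISS. In the linear case this disturbance is zero. ∎

Any switching function that compares quadratic forms is symmetric, so the theorem covers the rules obtained from minima or maxima of quadratic forms. For an affine system the rule (3) is usually not symmetric, but Lemma 2 still applies to the leading part of $v$.

**Corollary 1.** *Let $m\ge1$, with $N$ arbitrary.*

*(a) No polynomial $v$ satisfies both $c_1|\xi|^d\le v(\xi)\le c_2|\xi|^d$ and $\min_if_i(\xi)\le-c_3v(\xi)$ for all large $|\xi|$, with $c_1,c_2,c_3,d>0$.*

*(b) If $v=\xi'P\xi$, with $P>0$, satisfies $\min_if_i(\xi)<0$ for all small $\xi\ne0$, then there is $M\in\mathbb R^{m\times n}$ such that*
$$0\in\operatorname{Int}\operatorname{co}\{M\ell_i:i\in\mathbb K\}. \tag{5}$$

**Proof.** (a) The bounds force $d$ to be the degree of $v$ and to be even. Let $v_d$ be the leading form, and apply Lemma 2 to the even functions $\phi_i(x)=\nabla v_d(x)'A_ix$. At the resulting point,
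$$\sum_i\phi_i(x)^2=\nabla v_d(x)'A_{\phi(x)}x=0. \tag{6}$$
Hence $f_i(Rx)=O(R^{d-1})$ for every $i$, contradicting the required decrease.

(b) Let $\mathcal L$ be the span of the $\ell_i$. If $\dim\mathcal L>m$, choose $M$ with $M\mathcal L=\mathbb R^m$ and $M\sum_i\ell_i=0$. The vectors $M\ell_i$ span $\mathbb R^m$ and sum to zero, which gives (5).

Now let $\dim\mathcal L\le m$, and suppose that (5) fails for every $M$. If $\dim\mathcal L<m$, put $\mathcal L_0=\mathcal L$. Otherwise let $\mathcal L_0$ be a hyperplane of $\mathcal L$ supporting $\operatorname{co}\{\ell_i\}$ at the origin. Lemma 2 and (6) give $x\in\mathbb S$ with $Px\perp\mathcal L_0$ and $x'PA_ix=0$ for all $i$. After replacing $x$ by $-x$ if necessary, all the numbers $x'P\ell_i$ are nonnegative. Thus $f_i(tx)\ge0$ for all $i$ and all $t>0$, a contradiction. ∎

Part (b) shows that the polytope condition of [1] cannot be removed from a quadratic design with strict decrease. Only the choice of $M$ can change. For $\bar\ell=0$, it shows that a quadratically stabilizable switched linear system has a nonsingular convex combination. This much of the two-subsystem theorem of [8] therefore survives for every $N$.

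By part (a), a quadratic function never certifies global exponential decay. The switching function it generates can nevertheless produce it.

**Theorem 2.** *Suppose that $P>0$, $Q\ge0$ and $c,r\in\mathbb R^n$ satisfy*
$$\mathrm{He}(PA_i)=-2Q,\qquad A_i'Pc+P\ell_i=Qr,\qquad i\in\mathbb K, \tag{7}$$
*and that $h(\xi)=-\min_i\xi'P\ell_i$ is positive on $\ker Q\setminus\{0\}$. Then (3) with $v=\xi'P\xi$ makes (1) exponentially ISS. The same switching function makes the linear system obtained by deleting the $\ell_i$ exponentially ISS.*

**Proof.** Since $\ell_\lambda=0$, we have $h\ge0$. By (7), $f_i=-2\xi'Q\xi+2\xi'P\ell_i$. Therefore every $\mu\in U(\xi)$ satisfies
$$\xi'P\ell_\mu=-h(\xi),\qquad c'PA_\mu\xi=h(\xi)+r'Q\xi.$$
Multiplying the second identity in (7) by $c'$ gives $c'P\ell_i=c'Q(c+r)$. This number is independent of $i$, so it equals $c'P\ell_\lambda=0$.

Write $|\xi|_P=(\xi'P\xi)^{1/2}$ and define
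$$V(\xi)=|\xi|_P-\varepsilon\,c'P\xi.$$
For small $\varepsilon>0$, this function is Lipschitz and lies between two positive multiples of $|\xi|$. With or without the affine terms, for $\xi\ne0$,
$$\dot V\le-\frac{\xi'Q\xi}{|\xi|_P}-\varepsilon\big(h(\xi)+r'Q\xi\big)+C|w|.$$

The compact subset of $\{|\xi|_P=1\}$ on which $h+r'Q\xi\le0$ does not meet $\ker Q$. Hence $\xi'Q\xi+\varepsilon(h+r'Q\xi)$ is positive on $\{|\xi|_P=1\}$ for small $\varepsilon$. By homogeneity, $\dot V\le-\alpha V+C|w|$ for some $\alpha>0$. This also holds at almost every time with $\xi(t)=0$, since $\dot V=0$ at almost every such time. Integration completes the proof. ∎

Adding a small term to make a Lyapunov function strict is a standard device [14]. Here the added term is odd, which removes the symmetry used in Corollary 1.

## 4. Convergence rate analysis

When $N=m+1$, Theorem 1 gives points on every sphere at which a Filippov velocity has norm at most $\bar\ell$. This suggests that exponential convergence is impossible. The next result shows that it is possible, because the slow points can be left in a time that does not grow with the radius.

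Let $d_1,\dots,d_{m+1}$ be the vertices of a simplex in $\mathbb R^m$ containing the ball of radius $5$ about the origin. For $\xi=(a,q,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$, consider

$$\dot a=-a-q+d_\sigma'z,\qquad \dot q=a,\qquad \dot z=-(a+1)d_\sigma. \tag{8}$$

Every $A_\mu$ has rank two. Thus $n=m+2$, $N=m+1$, and the deficiency is $m$.

**Theorem 3.** *For every $m\ge1$, system (8) admits a smooth function $v$ and a constant $\alpha>0$ such that, for all $\xi$,*
$$|\xi|^2\le v(\xi)\le2|\xi|^2,\qquad \min_if_i(\xi)\le-\alpha|\xi|^2.$$
*In particular, (3) makes it GES. No switching function makes it ISS.*

The last assertion is Theorem 1, and the rest is proved in Appendix C. The construction uses a gain that oscillates on many scales as a function of the energy, so that a slow drift of the energy forces a fast change of the input. This resembles the regularization of differential equations by irregular paths [15]. Some irregularity is unavoidable: at the points (4), any such $v$ has $|\nabla v|\ge\alpha|\xi|^2/\bar\ell$.

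**Remark 1.** The restriction to state feedback with all Filippov solutions matters. For the linear part of (8), $|e^{A_i}\xi|<|\xi|$ unless $A_i\xi=0$, and the kernels of the $A_i$ have trivial common intersection. Cycling periodically through the subsystems is therefore exponentially stabilizing, although no switching function is stabilizing by Theorem 1. The passage from open-loop to feedback stabilizability studied in [10] is thus unavailable when every solution of (2), including repulsive sliding, is counted.

## 5. Practical example

Consider the flying-capacitor converter [16] with $n\ge3$ cells and source voltage $\nu_{dc}>0$, feeding a load of resistance $R_L>0$ and inductance $L$. Its $n-1$ capacitors have capacitance $C$ and voltages $\nu=(\nu_1,\dots,\nu_{n-1})'$. We use only the $n$ configurations in which exactly one cell has its upper switch closed. In configuration $j$,
$$L\frac{di_L}{dt}=-R_Li_L+\nu_j-\nu_{j-1},\qquad C\dot\nu=-g_j\,i_L.$$
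Here $\nu_0=0$, $\nu_n=\nu_{dc}$ and $g_j=e_j-e_{j-1}$, where $e_1,\dots,e_{n-1}$ is the standard basis of $\mathbb R^{n-1}$ and $e_0=e_n=0$.

The balanced operating point has $\nu_j=j\nu_{dc}/n$ and current $i_e=\nu_{dc}/(nR_L)$. With $P=\operatorname{diag}(L,CI)$, the error system has
$$PA_j=\begin{bmatrix}-R_L&g_j'\\-g_j&0\end{bmatrix},\qquad P\ell_j=\begin{bmatrix}0\\-i_eg_j\end{bmatrix}.$$
The largest rank of a convex combination is two, so $m=n-2$ and $N=n=m+2$.

Conditions (7) hold with $Q=\operatorname{diag}(R_L,0)$, $c=(i_e,0)'$ and $r=-c$. The $g_j$ span $\mathbb R^{n-1}$ and sum to zero. Hence $\ell_\lambda=0$ for uniform $\lambda$, and $h>0$ on $\ker Q\setminus\{0\}$. The switching function of Theorem 2 is
$$\sigma=\arg\max_j(\nu_j-\nu_{j-1}).$$

Selecting the cell with the largest voltage thus gives exponential ISS. By Theorem 1, no system of the same deficiency is ISS with fewer subsystems. The linear part of this converter is stabilized by an asymmetric switching function and by no symmetric one.

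## 6. Minimum number of subsystems

The preceding results combine into the table of the introduction.

**Theorem 4.** *Let $1\le m\le n$. There exist a system (1) with $n$ states, $N$ subsystems and deficiency $m$, and a switching function making it*

*(a) GAS, if and only if $N\ge m+1$;*

*(b) GES, if and only if $N\ge m+1$ and $n\ge m+2$;*

*(c) ISS, if and only if $N\ge m+2$ and $n\ge m+2$.*

*The conditions in (c) are also necessary and sufficient for an exponentially ISS example, and for a linear GAS example.*

**Proof.** Repeating a subsystem increases $N$, and appending a decoupled state $\dot y=-y$ increases $n$. Both operations preserve the deficiency and the stability properties. Sufficiency therefore follows from the system $\dot z=d_\sigma$ with $v=|z|^2$ in (a), from Theorem 3 in (b), and from Section 5 in the remaining cases.

For necessity, recall that if an upper semicontinuous differential inclusion with nonempty compact convex values is GAS, then its velocities cover a neighborhood of zero [6,7]. Here they lie in the semialgebraic set $\bigcup_{\mu\in\Lambda}(\ell_\mu+\operatorname{im}A_\mu)$, whose dimension is at most $(N-1)+(n-m)$. Hence GAS requires $N\ge m+1$. By Theorem 1, ISS and linear GAS require $N\ge m+2$.

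Finally, suppose $n\le m+1$. A linear space of matrices of rank at most one has all its rows on one line or all its columns on one line. Since our matrices are singular, they have a common right or left null vector $y\in\mathbb S$.

If $A_iy=0$ for all $i$, every point $Ry$ satisfies (4), which excludes ISS and linear GAS. For $w=0$, Gronwall's inequality bounds $|\xi(t)-Ry|$ independently of $R$ when $\xi(0)=Ry$. This excludes GES.

If $y'A_i=0$ for all $i$, then $|y'\dot\xi-y'w|\le\bar\ell$ along every solution. Taking $w=0$ excludes GES and linear GAS, and taking $w=(\bar\ell+1)y$ excludes ISS. ∎

## 7. Conclusion

For static state-dependent switching with Filippov solutions, we found the smallest numbers of states and subsystems compatible with exponential and with robust stabilization at a given deficiency. The $m+1$ subsystems needed in [1] can give global exponential convergence once the nullspace is allowed to move, but never input-to-state stability. One more subsystem can give both. These thresholds describe the best systems of each size, and they are not a stabilizability test for a given system.

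## Appendix A. Proof of Lemma 1

We first construct a continuous map $y:\Lambda\to\mathbb R^n$ such that $y(\mu)$ is never orthogonal to $\ker A_\mu$.

Identify the affine hull of $\Lambda$ with $\mathbb R^d$, where $d=N-1\le m$. Over the field of rational functions of $\mu$, the kernel of $A_\mu$ has dimension $m$. Scale its Plücker coordinates to be polynomials with no common factor. Their common zero set $Z\subset\mathbb R^d$ has dimension at most $d-2$.

For generic $\mu$, these coordinates represent an $m$-plane $\mathcal E(\mu)\subset\ker A_\mu$. This is a closed condition, so it holds for all $\mu\notin Z$. Thus $\mathcal E$ is a smooth vector bundle of rank $m$ over $\mathbb R^d\setminus Z$. Let $\Pi(\mu)$ be the orthogonal projector onto $\mathcal E(\mu)$.

If $d\le1$, then $Z$ is empty and $\mathcal E$ is trivial, and we take for $y$ a nowhere vanishing section. If $d\ge2$, almost every $c\in\mathbb R^n$ has the following two properties.

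- It lies outside $\bigcup_{\mu\in Z}\operatorname{im}A_\mu'$, a semialgebraic set of dimension at most $(d-2)+(n-m)<n$.
- The section $\Pi(\cdot)c$ is transverse to the zero section of $\mathcal E$, by parametric transversality. Since $d\le m$, its zero set is discrete and semialgebraic, hence finite.

Fix such a $c$, and call the zeros $\mu^1,\dots,\mu^k$. The rays from these points in a common generic direction are pairwise disjoint and avoid $Z$, because the excluded directions form a set of dimension at most $d-2$. On the $j$th ray choose $p^j\notin\Lambda$. Surround the segments $[\mu^j,p^j]$ by pairwise disjoint compact convex neighborhoods $T_j$ that avoid $Z$.

Trivialize $\mathcal E$ over $T_j$. In this trivialization, extend the nonzero boundary values of $\Pi c$ to $T_j\setminus\{p^j\}$, keeping them constant along rays from $p^j$. Call the resulting section $\pi_j$. On $\Lambda$, set $y=c-\Pi c+\pi_j$ in each $T_j$, and $y=c$ elsewhere. This map is continuous. Outside $Z$ we have $\Pi y\ne0$, and on $Z$ we have $y=c\notin(\ker A_\mu)^\perp$. So $y$ has the required property.

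Now put $x_\delta(\mu)=(\delta I+A_\mu'A_\mu)^{-1}y(\mu)$. As $\delta\downarrow0$, the continuous functions $y'x_\delta$ increase to $+\infty$ at every point of $\Lambda$. By Dini's theorem they do so uniformly, and hence $|x_\delta|\to\infty$ uniformly. Since $|A_\mu x_\delta|^2\le y'x_\delta\le|y||x_\delta|$, the map $s=x_\delta/|x_\delta|$ satisfies $|A_\mu s|^2\le|y|/|x_\delta|$. Taking $\delta$ small proves the lemma. ∎

## Appendix B. Proof of Lemma 2

We adapt the odd-degree argument used in algebraic proofs of the Borsuk–Ulam theorem, which goes back to Behrend [13]. By the Stone–Weierstrass theorem and compactness of $\mathbb S$, it suffices to treat even polynomials $\phi_i$. After multiplying their terms by powers of $x'x$, we may assume that they are forms of a common degree $2k\ge2$.

Append to $A_\mu$ at most $m-1$ rows defining $\mathcal W$. The resulting matrix has rank less than $n$ for all $\mu\in\mathbb R^N$. There is therefore a real polynomial vector $p(\mu)\not\equiv0$, with values in $\mathcal W$, such that $A_\mu p(\mu)\equiv0$. Let $K\subset\mathbb{CP}^N\times\mathbb{CP}^{n-1}$ be the Zariski closure of
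$$\{([1:\mu],[p(\mu)]):\ \mu\in\mathbb C^N,\ p(\mu)\ne0\}.$$
It is irreducible, has dimension $N$, is invariant under complex conjugation, and projects birationally onto $\mathbb{CP}^N$. Each of its points $([\mu_0:\mu],[x])$ satisfies $A_\mu x=0$ and the equations of $\mathcal W$.

Embed the product in a projective space by the monomials of bidegree $(1,2k)$. If $h_1,h_2$ are the hyperplane classes of the two factors, the image of $K$ has degree
$$(h_1+2kh_2)^N\cdot[K]\equiv h_1^N\cdot[K]=1\pmod2.$$
A generic choice of $N$ real hyperplanes thus meets it in an odd number of points. Conjugation permutes these points, so one of them is real. By compactness, every choice of $N$ real hyperplanes meets it in a real point.

Apply this to the hyperplanes
$$\mu_i(x'x)^k-\mu_0\phi_i(x)=0,\qquad i\in\mathbb K.$$
Choose real coordinates for the resulting point, with $|x|=1$. If $\mu_0=0$, the equations force all $\mu_i=0$, which is impossible. We may therefore take $\mu_0=1$. Then $\mu=\phi(x)$, $x\in\mathcal W$ and $A_{\phi(x)}x=0$. ∎

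## Appendix C. Proof of Theorem 3

**Step 1: an averaged feedback.** Replace $d_\sigma$ in (8) by
$$d=\kappa\frac{z}{\sqrt{1+|z|^2}},\qquad 1\le\kappa\le5,$$
which is a convex combination of the $d_i$. Put $E=\frac12\big((a+1)^2+(q+1)^2+|z|^2\big)$. Direct calculation gives
$$\tfrac12\tfrac{d}{dt}|\xi|^2=-a^2-d'z\le0,\qquad \dot E=-(a^2+q). \tag{9}$$

For an integer $B\ge2$, to be fixed later, define
$$\gamma(\tau)=1+\sum_{j\ge0}B^{-j}\big(\{B^{3j}\tau\}+\{B^{3j+2}\tau\}\big)\in[1,5].$$
Let $\kappa_0(E)=\gamma(E/2^j)$ for $2^j\le E<2^{j+1}$, $j\ge0$, and let $\kappa_0=1$ for $E<1$. We first use $\kappa=\kappa_0(E)$, allowing all values between the one-sided limits at its countably many jumps. This defines an upper semicontinuous inclusion with convex values.

We claim that, for suitable $B$, $\eta\in(0,1)$ and $R_0$, all its solutions satisfy
$$|\xi(1)|^2<(1-\eta)|\xi(0)|^2\qquad\text{if }|\xi(0)|\ge R_0. \tag{10}$$
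In Steps 2–5 we suppose that a solution violates (10) and derive a contradiction.

**Step 2: rescaling.** Divide the state by a number $R$, keep the same letters, and put $\epsilon=1/R$. Then
$$\dot a=g-a,\qquad \dot q=a,\qquad \dot z=-(a+\epsilon)d,$$
where $g=\kappa\rho-q$ and $\rho=|z|^2/\sqrt{\epsilon^2+|z|^2}$.

First let $R$ be the initial norm, and let $o(1)$ refer to $\eta\to0$ and $R_0\to\infty$. By (9), $\int_0^1a^2\,dt\le\eta$. Since $\dot a$ is bounded, $a=o(1)$ uniformly on $[0,1]$. Hence $q$ and $z$ vary by $o(1)$. Integrating the equation for $a$ gives $q=\bar\kappa|z|+o(1)$, where $\bar\kappa=\int_0^1\kappa\,dt\in[1,5]$. Since $q^2+|z|^2=1-o(1)$, it follows that $q,\rho\ge1/6$ on $[0,1]$.

By (9), $E$ is now strictly decreasing, and its relative variation is $o(1)$. It therefore stays in a single interval $[2^j,2^{j+1})$ during an open time interval of length $1/2$. Restrict attention to those times, and rescale the original state with $R^2=2^j$ instead. With $\tau=E/R^2$, we obtain
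$$\tfrac16\le q,\rho\le3,\qquad \dot\tau=-D,\qquad D:=a^2+\epsilon q\ge\epsilon/6.$$
The range of $\tau$ has length $o(1)$. Strict monotonicity gives $\kappa=\gamma(\tau)$ almost everywhere, so we take $g=\rho\gamma(\tau)-q$ pointwise. From now on, constants in $O(\cdot)$ are absolute. In particular, they do not depend on $B$.

A *cell of level $k$* is a nonempty intersection of the range of $\tau$ with an interval $[lB^{-3k},(l+1)B^{-3k})$, $l\in\mathbb Z$. On a cell write $\tau=(l+x)B^{-3k}$, with $0\le x<1$. Then
$$B^k\gamma(\tau)=\text{const}+\theta x+y(x)+r(x),\qquad y(x)=\{B^2x\}-\tfrac12, \tag{11}$$
where $1\le\theta\le3$, $|r|\le4/B$ and $|\int_0^xr|\le4B^{-4}$. Indeed, the terms with $j<k$ are affine in $x$, with total slope between $0$ and $(B^2+1)/(B^2-1)$. The term $j=k$ is $x+\{B^2x\}$. The remaining terms sum to a function of period $B^{-3}$ with values in $[0,4/B]$, and $r$ is this function minus its mean.

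During the passage through a cell, $\int D\,dt\le B^{-3k}$. By the Cauchy–Schwarz inequality, $q$, $z$ and $\rho$ vary there by $O(B^{-3k/2})$. With (11), the oscillation of $g$ on the cell is at most $C_1B^{-k}$, for an absolute constant $C_1$. Call the cell *critical* if it contains a point at which
$$|g|\le(C_1+1)B^{-k}\quad\text{and}\quad D\le B^{-8k/3}. \tag{12}$$

**Step 3: a noncritical cell is crossed in time $T\le5B^{-k/3}$.** If $D>B^{-8k/3}$ throughout the cell, then $T\le B^{-k/3}$. Otherwise the first inequality in (12) fails somewhere, so $g$ has constant sign and $|g|\ge B^{-k}$ on the cell. The function $e^ta$, whose derivative is $e^tg$, is then monotone with slope at least $B^{-k}$ in absolute value. Therefore
$$\frac{B^{-2k}T^3}{12}\le\int(e^ta)^2\,dt\le e^2B^{-3k},$$
which gives the bound.

**Step 4: a critical cell of level $k\ge12$ contains at most $C_0$ critical cells of level $k+1$, with $C_0\ge1$ absolute.** Put $H=a^3/3+\epsilon qa$. Then $\dot H=D\dot a+\epsilon a^2$, and
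$$\frac{|a|^3}{3}\le|H|\le D^{3/2},\qquad -\frac{dH}{d\tau}=g-a+O(\epsilon).$$
On a critical cell we have $\epsilon=O(B^{-8k/3})$ and $g=O(B^{-k})$, and $|H|\le B^{-4k}$ at some point. The supremum $\bar H$ of $|H|$ on the cell thus satisfies
$$\bar H\le O(B^{-4k})+B^{-3k}(3\bar H)^{1/3}.$$
Hence $\bar H=O(B^{-4k})$ and $a=O(B^{-4k/3})$.

Let $\rho_0,q_0$ be the values of $\rho,q$ at one point of the cell. Since $k\ge12$, both $g$ and $-dH/d\tau$ equal $\rho_0\gamma(\tau)-q_0+O(B^{-k-4})$. The continuous function $y^2/(2B^2)$ is a primitive of $y$. By (11), there are numbers $c_1,c_2$ such that, with $s=\theta x+c_1$,
$$\frac{B^kg}{\rho_0}=s+y+O(B^{-1}),\qquad -\frac{B^{4k}H}{\rho_0}=\frac{s^2}{2\theta}+\frac{y^2}{2B^2}+c_2+O(B^{-4}).$$

At a point satisfying (12) for level $k+1$, we have $|H|\le B^{-4k-4}$. Consequently
$$s+y=O(B^{-1}),\qquad \Big(\frac1{2\theta}+\frac1{2B^2}\Big)s^2+c_2=O\big(|s|B^{-3}+B^{-4}\big). \tag{13}$$
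Subtracting the second relation at two such points gives
$$|s_1^2-s_2^2|=O\big((|s_1|+|s_2|)B^{-3}+B^{-4}\big).$$
It follows that $\big||s_1|-|s_2|\big|=O(B^{-2})$. This is immediate if $|s_1|+|s_2|\le B^{-2}$, and follows by division otherwise.

All these points therefore lie in two $x$-intervals of length $O(B^{-2})$, which meet $O(1)$ periods of $y$. On each period, $s+y$ is affine with slope at least $B^2$. The first relation in (13) then confines the points in that period to an interval of length $O(B^{-3})$. Such an interval meets $O(1)$ cells of level $k+1$, as required.

**Step 5: summing the crossing times.** Fix $B>\max\{40,8C_0^3\}$. Choose $\eta$ small and $R_0$ large enough that Step 2 applies and there are at most two cells of level $12$. Subdivide critical cells repeatedly. The process stops, because $D\ge\epsilon/6$. At level $k$ it produces at most $2B^3C_0^{k-12}$ noncritical cells. By Step 3,
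$$\frac12\le10B^3\sum_{k\ge12}C_0^{k-12}B^{-k/3}\le\frac{20}{B}<\frac12.$$
This contradiction proves (10).

**Step 6: smoothing and the function $v$.** Approximate $\kappa_0$ by a smooth function $\kappa(E)\in[1,5]$, averaging nearby values with a locally finite partition of unity.

Fix $j\ge0$. A solution that starts in $2^jR_0\le|\xi|\le2^{j+1}R_0$ and violates (10) stays, for $0\le t\le1$, in the compact annulus
$$\sqrt{1-\eta}\,2^jR_0\le|\xi|\le2^{j+1}R_0.$$
If such solutions existed for arbitrarily fine approximations on this annulus, a subsequence would converge uniformly to a solution of the inclusion in Step 1, by the closure theorem for convex upper semicontinuous inclusions [11, §7]. The limit would violate (10). So a sufficiently fine approximation on the annulus excludes them. Each bounded range of $E$ meets only finitely many of these annuli, and hence a single smooth $\kappa$ satisfies (10) for all $|\xi(0)|\ge R_0$.

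Let $\varphi_t$ be the flow of this smooth closed loop. By (9), it is forward complete and does not increase the norm. The equality $|\varphi_1(\xi)|=|\xi|$ forces $a=0$ and $z=0$ on $[0,1]$, and then $q=0$. The same argument shows that the time-one map of the linearization at the origin,
$$\dot a=-a-q,\qquad\dot q=a,\qquad\dot z=-\kappa(1)z,$$
has norm less than one. Using the linearization near the origin, (10) for large states and compactness in between, we obtain $\alpha>0$ with $|\varphi_1(\xi)|^2\le(1-\alpha)|\xi|^2$ for all $\xi$.

Finally, set
$$v(\xi)=|\xi|^2+\int_0^1|\varphi_t(\xi)|^2\,dt.$$
This function is smooth and satisfies $|\xi|^2\le v\le2|\xi|^2$. Its derivative along the flow is at most $|\varphi_1(\xi)|^2-|\xi|^2\le-\alpha|\xi|^2$. That derivative is a convex combination of the $f_i(\xi)$, so $\min_if_i(\xi)\le-\alpha|\xi|^2$. ∎
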